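\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{formalgauss}{Theorem~\ref{thm:gauss}}
\newtheorem*{formaldisc}{Theorem~\ref{thm:disc}}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\TV}{TV}

\title{A Short Proof of the Sample Complexity Bound\\ for Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sum-Product Network (SPN) builds a distribution from simple ones, placed at
the leaves of a graph, by repeatedly forming mixtures and products.
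\citet{AA20} used distribution compression to prove that
$\widetilde O((ed^2+k)/\epsilon^2)$ samples suffice to learn, to total
variation error $\epsilon$, an SPN on a known tree with $k$ mixing weights and
$e$ Gaussian leaves of dimension $d$.

We give a short proof that uses no compression. Replacing $\exp(-t)$ by
$(1+t/N)^{-N}$ at the leaves changes the density little in $L_1$, and turns it
into a rational function of its parameters. The textbook minimum distance
estimator then attains the bound. The only result we quote is the
Vapnik--Chervonenkis inequality.

The argument covers discrete leaves as well. It also applies unchanged to
directed acyclic graphs and to agnostic learning, two cases that the original
paper left open.
\end{abstract}

\section{Introduction}

Sum-Product Networks \citep{Darwiche03,PD11} describe high-dimensional
distributions by means of a rooted directed acyclic graph (DAG). Each leaf holds
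a simple distribution on a few coordinates. A sum node mixes the distributions
of its children, a product node multiplies them, and the result is read off at
the root. A mixture of Gaussians is the case of a single sum node.

How many samples are needed to learn such a distribution when the graph is
known? For trees with Gaussian or discrete leaves, \citet{AA20} showed that
$\widetilde O(p/\epsilon^2)$ are enough, where $p$ is the number of parameters.
The difficulty lies in the Gaussian case. Means and covariances are
unrestricted, so the class has no finite cover in total variation.

Their proof builds a cover from the data. It starts from the compression scheme
for a Gaussian due to \citet{ABHLMP20}, which relies on convex geometry and
random matrix theory. It separates the leaves that receive many samples from
those that do not, encodes the former, rounds the weights, and follows the three
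resulting kinds of error up the tree. A further theorem converts the encoding
into a learner.

We need none of these steps. At every leaf we make the substitution
\[
\exp(-t)\quad\longrightarrow\quad(1+t/N)^{-N}.
\]
This can only increase the density of the SPN, so its $L_1$ error equals the
mass it adds. That mass is the same for all means, covariances and weights, and
a one-dimensional integral bounds it. After the substitution, comparing two SPNs
at a point amounts to finding the sign of one polynomial in their $2p$
parameters. Polynomials have few sign patterns, which is all that the minimum
distance estimator requires.

The count of sign patterns is classical. We nevertheless include its short
proof, so that everything apart from the Vapnik--Chervonenkis inequality is
derived here from calculus and linear algebra.

\subsection{Notation}
Let $[n]=\{1,\dots,n\}$, and let $x_b$ be the restriction of a vector $x$ to the
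coordinates in $b\subseteq[n]$. Logarithms are natural, and ``degree'' means
total degree. The letter $e$ always counts leaves. Constants in $O(\cdot)$ are
absolute, while $\widetilde O(\cdot)$ also suppresses logarithmic factors.

\section{The Distribution Learning Framework}

The domain $Z$ is either $\bR^n$ with Lebesgue measure or a finite set with
counting measure. We identify a density $f$ with the measure $f(B)=\int_Bf$.
The total variation distance is
$\TV(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$, where $B$ ranges over Borel sets. For
densities $f,f'$ it equals $\int_{\{f>f'\}}(f-f')$. A learner is a measurable
function of the sample; running time is not considered.

\begin{definition}[Agnostic learning]\label{def:learn}
A class $\cF$ of densities is $(\epsilon,\delta)$-learnable from $m$ samples if
some learner, given $m$ independent draws from an arbitrary distribution $\mu$
on $Z$, returns $\hat f\in\cF$ such that, with probability at least $1-\delta$,
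\[
\TV(\hat f,\mu)\le3\inf_{f\in\cF}\TV(f,\mu)+\epsilon .
\]
\end{definition}

The infimum vanishes when $\mu\in\cF$. This definition therefore includes the
proper, realizable PAC-learning studied by \citet{AA20}.

For a family $\cA$ of sets, write
$\|\mu-\nu\|_\cA=\sup_{A\in\cA}|\mu(A)-\nu(A)|$. This quantity satisfies the
triangle inequality and is at most $\TV(\mu,\nu)$. Here is the one result that
we use without proof.

\begin{theorem}[{\citealp{VC71}; see \citealp[Theorem~12.5]{DGL96}}]\label{thm:vc}
Let $\cA$ be a countable family of Borel sets such that
$|\{A\cap X:A\in\cA\}|\le M$ for every set $X$ of at most $m$ points. If $\mu_m$
is the empirical measure of $m$ independent draws from $\mu$, then for every
$\eta>0$,
\[
\Pr\big[\|\mu_m-\mu\|_\cA>\eta\big]\le8M\exp(-m\eta^2/32).
\]
\end{theorem}

\section{Main Results}

For trees, and for targets in the class, the next two theorems are the main
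results of \citet{AA20}.

\begin{theorem}[Informal]\label{thm:gauss}
SPNs of a given structure, with $k$ mixing weights and $e$ Gaussian leaves of
dimension $d$, are learnable from $\widetilde O((ed^2+k)/\epsilon^2)$ samples.
\end{theorem}

\begin{theorem}[Informal]\label{thm:disc}
SPNs of a given structure, with $k$ mixing weights and $e$ discrete leaves on
$d$ points each, are learnable from $\widetilde O((ed+k)/\epsilon^2)$ samples.
\end{theorem}

\begin{remark}[Strength of the bounds]
In the formal versions below, the graph may be any DAG, the target may lie
outside the class, and there is only one logarithmic factor. Nothing is assumed
about depth, means, condition numbers or the size of the weights.
\end{remark}

\section{Sum Product Networks}

We first fix the model and record the two properties of it that the proof uses.

\subsection{SPN Structures}

\begin{definition}[SPN structure]
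An SPN structure $s$ is a finite rooted DAG in which every internal node is a
sum node or a product node, and every node has a nonempty \emph{scope}
$b\subseteq[n]$. The root has scope $[n]$. The children of a sum node have the
same scope as that node. The scopes of the children of a product node partition
the scope of that node.
\end{definition}

Let $b_1,\dots,b_e$ be the scopes of the leaves, and let $k$ be the number of
edges that leave sum nodes. Attach a variable $u_i$ to leaf $i$, and a weight
variable to each of these $k$ edges. A product node computes the product of its
children, and a sum node computes their weighted sum. The root then computes the
\emph{network polynomial} $\Phi(w;u_1,\dots,u_e)$.

A vector $w\in\bR^k$ is a vector of \emph{mixing weights} if it is nonnegative
and its entries add up to one at each sum node. Given mixing weights and leaf
densities $g_1,\dots,g_e$, the SPN represents the density
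\begin{equation}\label{eq:spn}
f(x)=\Phi\big(w;g_1(x_{b_1}),\dots,g_e(x_{b_e})\big).
\end{equation}

\begin{proposition}\label{prop:spn}
\emph{(a)} The coefficients of $\Phi$ are nonnegative, and no variable appears
in it with exponent above one.

\emph{(b)} If $w$ is a vector of mixing weights and each $g_i$ is a nonnegative
function of integral $\rho^{|b_i|}$, then the function \eqref{eq:spn} has
integral $\rho^n$.
\end{proposition}

\begin{proof}
Both claims pass from children to parents. For (a), the weights of a sum node do
not occur below it. The children of a product node have disjoint scopes, hence
no common descendant and no common variable. For (b), a node of scope $b$ has
integral $\rho^{|b|}$, because sum nodes average integrals and product nodes
multiply them.
\end{proof}

When all $|b_i|=d$, let $\cG_s$ be the class of densities \eqref{eq:spn} with
arbitrary mixing weights and arbitrary Gaussian densities $g_i$ on $\bR^d$. When
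each coordinate ranges over a finite alphabet, let $\cC_s$ be the class in which
each $g_i$ is an arbitrary categorical distribution on a prescribed set of $d$
points. For trees, these are the classes $\mathrm{Dist}([s]_\cG)$ and
$\mathrm{Dist}([s]_\cC)$ of \citet{AA20}.

\subsection{Main Results: Formal}

Let $s$ be any SPN structure with $e$ leaves and $k$ weights, and let
$\epsilon,\delta\in(0,1)$.

\begin{formalgauss}
With $p=k+ed(d+3)/2$, the class $\cG_s$ is $(\epsilon,\delta)$-learnable from
\begin{equation}\label{eq:bound}
O\left(\frac{p\log(2p/\epsilon)+\log(1/\delta)}{\epsilon^2}\right)
\end{equation}
samples.
\end{formalgauss}

\begin{formaldisc}
The same holds for the class $\cC_s$, with $p=k+ed$.
\end{formaldisc}

Section~\ref{sec:proofs} deduces both statements from the next two sections.

\section{Rational Approximations}

This section shows that a class is learnable whenever its densities are close to
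rational functions of a few parameters.

\subsection{Formal Definition of Rational Approximations}

\begin{definition}[Rational approximation]\label{def:rational}
Let $p,D$ be positive integers. A class $\cF$ has a $(p,D,\eta)$ rational
approximation if $\cF=\{f_\theta:\theta\in\Theta\}$ for some
$\Theta\subseteq\bR^p$, and there are Borel functions $h_\theta:Z\to\bR$ such
that
\begin{enumerate}
\item $\|f_\theta-h_\theta\|_1\le\eta$ for every $\theta\in\Theta$;
\item for every $x\in Z$ there are polynomials $P_x,Q_x$ of degree at most $D$
with $Q_x(\theta)>0$ and $h_\theta(x)=P_x(\theta)/Q_x(\theta)$ for all
$\theta\in\Theta$.
\end{enumerate}
\end{definition}

The set $\Theta$ may be unbounded, and $h_\theta$ need not integrate to one. We
will use the second condition through the following weak form of a bound of
\citet{Warren68}, proved in Appendix~\ref{app:signs}.

\begin{lemma}[Sign patterns]\label{lem:signs}
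Let $R_1,\dots,R_m$ be real polynomials of degree at most $\ell$ in $r$
variables. As $t$ ranges over $\bR^r$, the set $\{j:R_j(t)>0\}$ takes at most
$(2m\ell+1)^r$ values.
\end{lemma}

\subsection{From Approximation to Learning}

The learner is the minimum distance estimator of \citet{Yatracos85}, with its
test sets taken from the approximants.

\begin{theorem}[Rational approximation implies learning]\label{thm:learn}
Let $\epsilon,\delta\in(0,1)$. If $\cF$ has a $(p,D,\epsilon/5)$ rational
approximation, then it is $(\epsilon,\delta)$-learnable from
\[
O\left(\frac{p\log(2pD/\epsilon)+\log(1/\delta)}{\epsilon^2}\right)
\quad\text{samples.}
\]
\end{theorem}

\begin{proof}
Put $\eta=\epsilon/5$. Since $L_1$ is separable, we may pass to a dense subclass
and assume that $\Theta$ is countable. Let $\cA$ consist of the sets
$\{h_\theta>h_{\theta'}\}$ for $\theta,\theta'\in\Theta$. The learner returns
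the first $\hat f\in\cF$, in a fixed enumeration, with
\begin{equation}\label{eq:mde}
\|\hat f-\mu_m\|_\cA\le\inf_{f\in\cF}\|f-\mu_m\|_\cA+\eta .
\end{equation}

\emph{Uniform convergence:} A point $x$ lies in $\{h_\theta>h_{\theta'}\}$
exactly when
\[
P_x(\theta)Q_x(\theta')-P_x(\theta')Q_x(\theta)>0 .
\]
The left side has degree at most $2D$ in $2p$ variables. By
Lemma~\ref{lem:signs}, Theorem~\ref{thm:vc} applies with $M=(5mD)^{2p}$. Hence
$\|\mu_m-\mu\|_\cA\le\eta$, except with probability at most
\[
8(5mD)^{2p}\exp(-m\eta^2/32)\le8(640pD/\eta^2)^{2p}\exp(-m\eta^2/64).
\]
Here we used $y\le\exp(y)$ with $y=m\eta^2/(128p)$. For a sample of the stated
size, this probability is at most $\delta$.

\emph{Accuracy:} Fix $\theta,\theta'$, and put $u=f_\theta-f_{\theta'}$ and
$v=h_\theta-h_{\theta'}$. Wherever exactly one of $u,v$ is positive, we have
$|u|\le|u-v|$. Since $\{v>0\}\in\cA$, it follows that
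\begin{equation}\label{eq:tests}
\TV(f_\theta,f_{\theta'})=\int_{\{u>0\}}u\le\int_{\{v>0\}}u+\|u-v\|_1
\le\|f_\theta-f_{\theta'}\|_\cA+2\eta .
\end{equation}
Suppose that $\|\mu_m-\mu\|_\cA\le\eta$. For every $f\in\cF$,
\eqref{eq:tests} and \eqref{eq:mde} give
\begin{align*}
\TV(\hat f,f)&\le\|\hat f-\mu_m\|_\cA+\|f-\mu_m\|_\cA+2\eta\\
&\le2\|f-\mu_m\|_\cA+3\eta\;\le\;2\TV(f,\mu)+5\eta .
\end{align*}
Thus $\TV(\hat f,\mu)\le3\TV(f,\mu)+\epsilon$ for every $f\in\cF$.
\end{proof}

\section{Approximating SPNs}

It remains to show that Gaussian SPNs satisfy Definition~\ref{def:rational}.

\begin{theorem}\label{thm:approx}
For every $\eta\in(0,1)$, the class $\cG_s$ has a $(p,D,\eta)$ rational
approximation with $p=k+ed(d+3)/2$ and $D=k+2ed\lceil2n/\eta\rceil$.
\end{theorem}

\subsection{Overview of Our Techniques}

Every Gaussian is an affine image of a product of standard normals, and $L_1$
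distances between densities are unchanged by an invertible affine change of
variables. So we only have to approximate the standard normal density on the
line. We do this from above, so that the error at the root can be read from its
total mass. The degree enters Theorem~\ref{thm:learn} only through its
logarithm, and a crude approximation is therefore good enough.

\subsection{Results}

For an integer $N\ge2$, let
\[
\varphi(z)=\frac1{\sqrt{2\pi}}\exp\Big(-\frac{z^2}2\Big),
\qquad
\psi(z)=\frac1{\sqrt{2\pi}}\Big(1+\frac{z^2}{2N}\Big)^{-N},
\qquad
\rho=\int_\bR\psi .
\]
Up to scaling and normalization, $\psi$ is a Student $t$ density.

\begin{lemma}\label{lem:student}
We have $\varphi\le\psi$ and $\rho\le\exp(1/N)$.
\end{lemma}

\begin{proof}
The first claim follows from $1+y\le\exp(y)$. For the second, note that
$\cos\alpha\le\exp(-\alpha^2/2)$ for $|\alpha|<\pi/2$, since
$(\log\cos)''\le-1$ there. Substituting $z=\sqrt{2N}\tan\alpha$ gives
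\[
\rho=\sqrt{\frac N\pi}\int_{-\pi/2}^{\pi/2}\cos^{2N-2}\alpha\dd\alpha
\le\sqrt{\frac N\pi}\int_\bR\exp\big(-(N-1)\alpha^2\big)\dd\alpha
=\sqrt{1+\frac1{N-1}}\le\exp(1/N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take $N=\lceil2n/\eta\rceil$. By the Cholesky factorization, the Gaussian
densities on $\bR^d$ are exactly the functions
\begin{equation}\label{eq:leaf}
g(y)=\prod_{j=1}^dT_{jj}\,\varphi\big((Ty+c)_j\big),
\end{equation}
where $c\in\bR^d$ and $T$ is lower triangular with positive diagonal. Let
$\theta\in\bR^p$ list the mixing weights and the pairs $(T,c)$ of all the
leaves, and let $f_\theta$ be the density \eqref{eq:spn}. Define $h_\theta$ by
the same formulas, with $\psi$ in place of $\varphi$.

\emph{Error:} Each modified leaf dominates the original one, so
$h_\theta\ge f_\theta$ by Proposition~\ref{prop:spn}(a). The change of variables
$z=Ty+c$ shows that each modified leaf has integral $\rho^d$. By
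Proposition~\ref{prop:spn}(b),
\[
\|h_\theta-f_\theta\|_1=\int h_\theta-\int f_\theta=\rho^n-1
\le\exp(\eta/2)-1\le\eta .
\]

\emph{Degree:} Fix $x$. The value of the $i$th modified leaf is $U_i/V_i$,
where, in terms of the parameters $(T,c)$ of that leaf,
\[
U_i=(2\pi)^{-d/2}\prod_{j=1}^dT_{jj},
\qquad
V_i=\prod_{j=1}^d\Big(1+\frac{(Tx_{b_i}+c)_j^2}{2N}\Big)^N>0 .
\]
Both are polynomials in $\theta$ of degree at most $2Nd$. Let
$Q_x=V_1\cdots V_e$. By Proposition~\ref{prop:spn}(a), multiplying by $Q_x$
turns each monomial of $\Phi(w;U_1/V_1,\dots,U_e/V_e)$ into a product of at most
$k$ weights and, for each $i$, one of $U_i$ and $V_i$. Hence $Q_x$ and
$P_x=Q_x\,h_\theta(x)$ are polynomials in $\theta$ of degree at most $k+2Ned$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:gauss}}
Apply Theorem~\ref{thm:approx} with $\eta=\epsilon/5$. The leaf scopes cover
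$[n]$, so $n\le ed\le p$ and $D=O(p^2/\epsilon)$. Theorem~\ref{thm:learn} now
gives \eqref{eq:bound}.\qed

\subsection{Proof of Theorem~\ref{thm:disc}}
Let $\theta$ list the $k$ weights and the $ed$ leaf probabilities. At a fixed
$x$, the value of each leaf is a coordinate of $\theta$ or zero. By
Proposition~\ref{prop:spn}(a), $f_\theta(x)$ is then a polynomial in $\theta$ of
degree at most $k+e\le p$. Apply Theorem~\ref{thm:learn} with
$h_\theta=f_\theta$, $Q_x=1$ and $D=p$.\qed

\section{Previous Work}

The bounds for trees are due to \citet{AA20}, and theirs is the only earlier
proof of the Gaussian bound that we know. It extends the work of
\citet{ABHLMP20}, who introduced distribution compression and showed that the
sample complexity of mixtures of $k$ Gaussians in $\bR^d$ is
$\widetilde\Theta(kd^2/\epsilon^2)$. By their lower bound,
Theorem~\ref{thm:gauss} is tight up to logarithms for a single sum node. In that
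case our argument also reproves their upper bound, with agnostic factor $3$
where they state $12$. More recently, \citet{LC26} studied circuits on DAGs over
Boolean variables. They obtain Hellinger and total variation bounds that scale
as $\epsilon^{-2}$ for deterministic circuits and as $\epsilon^{-4}$ for general
ones.

The analysis of the minimum distance estimator, including the factor $3$,
follows \citet{Yatracos85} and \citet{DL01}. The idea of taking the test sets
from a simpler, approximating class is used by \citet{CDSS14}, who learn
univariate mixtures through piecewise polynomials. \citet{CL26} carry that
approach over to Hellinger distance. Closest to our substitution is the work of
\citet{LS17}. They replace univariate Gaussians by piecewise polynomials, so
that fitting the parameters of a mixture becomes a system of polynomial
inequalities.

\citet{ABHLMP20} describe two obstacles to using such methods in high dimension.
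The known VC bounds for the exact test sets of Gaussian mixtures give only
$O(k^4d^4/\epsilon^2)$ samples, and approximation by piecewise polynomials costs
a factor exponential in $d$. Theorem~\ref{thm:approx} avoids both, because it
removes the exponential function while keeping the original $p$ parameters. This
step, and its use to bound the sample complexity, is the contribution of the
present paper.

The remaining tools are standard. Sign patterns were counted by
\citet{Warren68}, and \citet{GJ95} used that count to bound the VC dimension of
classes with real parameters. The perturbation by high even powers in
Appendix~\ref{app:signs} is borrowed from the critical point method of real
algebraic geometry; see \citet{BPR06}. The network polynomial goes back to
\citet{Darwiche03}.

\section{Discussion}

The graph enters the proof only through Proposition~\ref{prop:spn}, which
explains why neither depth nor the sharing of nodes matters. Samples are never
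assigned to leaves, which explains why small weights need no separate treatment
and why the target may be arbitrary. This settles the DAG and agnostic upper
bounds that \citet{AA20} asked about.

We do not address their question of lower bounds for deep structures, and we do
not know whether the factor $\log(2p/\epsilon)$ can be removed. Our result
concerns sample size alone and does not provide an efficient algorithm.

\appendix
\section{Omitted Proofs}\label{app:signs}

\subsection{Proof of Lemma~\ref{lem:signs}}

\begin{proof}
Choose one witness $t$ for each value of $\{j:R_j(t)>0\}$. After subtracting a
small positive constant from every $R_j$, we may assume that the witnesses have
distinct sign vectors in $\{-1,1\}^m$. Put $R=R_1\cdots R_m$ and $L=2m\ell$, and
choose $\lambda>0$ so small that
\[
G(t)=R(t)^2-\lambda\sum_{i=1}^rt_i^{L+2}
\]
is positive at every witness. Since $L$ is even and $\deg R^2\le L$, we have
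$G(t)\to-\infty$ as $\|t\|\to\infty$.

For the sign vector $\sigma$ of a witness, maximize $G$ over the closed set
$\{t:\sigma_jR_j(t)\ge0\text{ for all }j\}$. The maximum is positive, so
$R\ne0$ at a maximizer. This maximizer therefore has sign vector $\sigma$, lies
in the interior of the set, and is a critical point of $G$. We obtain a finite
set $K$ of distinct critical points, one for each witness. On $K$,
\[
t_i^{L+1}=\frac{\partial_i(R^2)(t)}{\lambda(L+2)}\qquad(i\in[r]),
\]
and the right side has degree less than $L$. So any monomial with an exponent
above $L$ agrees on $K$ with a polynomial of smaller degree. By induction on the
degree, the $(L+1)^r$ monomials with all exponents at most $L$ span the
polynomial functions on $K$. Every function on a finite set is a polynomial
function, so this space has dimension $|K|$. Hence $|K|\le(L+1)^r$.
\end{proof}

\end{document}
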